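# FedRoot: Prediction-Free Federated Learning and the Θ(log log K) Value of Queue Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

When $K$ batch-scheduled facilities train a model together, the server must size each job before it knows how long the job will wait. FedQueue (Li et al., 2026a) forecasts the waits and states an $O(1/\sqrt R)$ non-convex guarantee under bounded staleness. Under the same assumptions on the objective, we determine how much forecasts can be worth at errors below the heterogeneity level. We characterize, for each queue trace, the minimax error of protocols that know the whole trace in advance. We then give FedRoot, a protocol that needs neither forecasts nor a staleness bound. In FedQueue's round model, it is within a constant factor of the clairvoyant optimum on every trace. When return times depend on the requested budget and splitting a job gains nothing, it is within a factor $O(\log\log K)$. We prove that every online protocol loses a factor $\Omega(\log\log K)$ in this second model. We also show that the convergence theorem stated for FedQueue needs correction.

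## 1. Introduction

In cross-facility federated learning (FL), each client is a supercomputer behind a batch scheduler. The server submits a model and a work budget, and it hears nothing until the job returns. A small budget wastes a wait in the queue, while a large one may delay the next update.

Li et al. (2026a) address this trade-off by predicting queue delays. Their Theorem 5.5 bounds the average squared gradient norm over $R$ rounds by
$$
C_0\frac{\Delta}{\eta E_{\min}R}+C_1\eta E_{\max}\big(L^2\tau_{\max}^2+G^2+\sigma^2\big). \tag{1}
$$
Here $\Delta$ is the initial gap, $\eta$ the base step size, $[E_{\min},E_{\max}]$ the range of budgets, and $\tau_{\max}$ a staleness bound. The constants $L,G,\sigma$ measure smoothness, heterogeneity and noise. The staleness bound is derived from sub-Gaussian forecast errors. This leaves open what is achievable on arbitrary queues, and whether forecasts are needed at all.

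Our contributions are as follows. **(1) A guarantee for every trace.** FedRoot allows unbounded delays and lost jobs. Under bounded staleness, its rate has no $G$ term and has linear speedup, and $\tau_{\max}$ enters only the $1/R$ term. **(2) The clairvoyant optimum.** We give a matching lower bound for all randomized protocols, including those that use local steps and know all future delays. **(3) The value of forecasts.** In the worst case, perfect forecasts improve the error by a factor $\Theta(1)$ in the round model and $\Theta(\log\log K)$ in the budget-dependent model.

## 2. Related Work

### 2.1 Asynchrony and Objective Inconsistency

Buffered asynchronous FL is usually analyzed under bounded staleness (Nguyen et al., 2022). For arbitrary delays, the guarantee of Mishchenko et al. (2022) retains a heterogeneity floor. Unequal contributions are known to change the objective being optimized (Wang et al., 2020; Mahran et al., 2026). Our counterexample to (1) is an instance of this effect.

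### 2.2 Optimal Time Complexity

For fixed worker speeds and unrestricted heterogeneity, Malenia SGD is optimal (Tyurin and Richtárik, 2023). Ringleader ASGD (Maranjyan and Richtárik, 2025) and Rescaled ASGD (Mahran et al., 2026) are asynchronous counterparts. Tyurin (2026) shows, mainly for strongly convex problems, that similarity assumptions do not improve the fixed-speed complexity at high accuracy.

The closest work is Tyurin (2024), which allows arbitrary time-varying speeds. Its heterogeneous lower bounds concern zero-respecting algorithms and impose no dissimilarity bound. One loses a logarithm, and the other removes it by randomizing the objectives. In all these models, workers report each gradient separately, so there is no budget to choose.

### 2.3 Work Allocation and Cross-Facility Training

Maranjyan et al. (2025) and Begunov et al. (2026) learn to divide a batch among workers with unknown processing times. Li et al. (2026b) and Palanciyan et al. (2026) study cross-facility training systems.

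### 2.4 Positioning

We take from Malenia SGD the idea of collecting gradients at one point until an accuracy test passes. Counting consecutive productive intervals follows Tyurin (2024). Square-root schedules with doubly logarithmic length appear in parallel selection (Valiant, 1975) and posted pricing (Kleinberg and Leighton, 2003).

Our hard instance uses the chain and soft projection ideas of Carmon et al. (2020). It confines noise to one link, as in Arjevani et al. (2023), and alternates links between two groups, as in Arjevani and Shamir (2015). To our knowledge, the budgeting rule, the characterization for finite $G$, and the $\Theta(\log\log K)$ gap are new.

## 3. Problem Formulation

### 3.1 Problem Setup

We minimize $F=\sum_{k=1}^Kp_kF_k$ starting from $w^{(0)}$, where $K\ge2$, $p_k>0$ and $\sum_kp_k=1$. Write $p(A)=\sum_{k\in A}p_k$.

A *job* consists of a message and an integer budget $b\ge1$. At facility $k$, it makes $b$ stochastic gradient queries to $F_k$, chosen adaptively from the message and its own earlier answers. It reports everything once, when it returns.

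A *protocol* is any randomized rule that manages jobs and outputs a point $\hat w_T$ at time $T$. It submits finitely many jobs in bounded time. Simultaneous returns are processed in a fixed order, before new submissions. A *clairvoyant* protocol knows the scheduler. An *online* protocol learns about it only from the return times of its jobs. Forecasters fitted to past delays are online in this sense.

### 3.2 Timelines and Return Times

**Round model.** This is the timeline of Li et al. (2026a), with round length one. At each integer time $r\ge0$, facility $k$ accepts one job with $b\le E_k$, where $E_k$ is its number of steps per round. The job waits an arbitrary time $q_k^{(r)}\in[0,\infty]$ and returns at the cutoff $\lceil r+q_k^{(r)}+b/E_k\rceil$.

**Request model.** Each facility holds at most one job. The server may cancel it, in which case it yields nothing. A job submitted at time $t$ returns at time $a_k(t,b)\in(t,\infty]$. The function $a_k$ is nondecreasing in both arguments and tends to infinity with $b$. It is otherwise arbitrary.

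### 3.3 Capacity

The capacity of facility $k$ on $[s,t]$ is
$$
B_k(s,t)=\begin{cases}E_k\cdot\#\{r\ge s:\ r+q_k^{(r)}<\lfloor t\rfloor\}&\text{(round model)},\\[2pt] \max\big(\{0\}\cup\{b: a_k(s,b)\le t\}\big)&\text{(request model)}.\end{cases}
$$
It is finite, monotone under inclusion of intervals, and right-continuous in $t$.

The *splitting gain* is the least $\kappa\in[1,\infty]$ with the following property. Under any protocol, and for all $k,s,t$, the jobs submitted to $k$ at or after $s$ and returned by $t$ have total budget at most $\kappa B_k(s,t)$.

In the round model, $\kappa=1$. In the request model, $\kappa=1$ in each of these cases:

- first-in-first-out queues with arbitrary waits and constant throughput;
- constant throughput, with a wait that is a subadditive function of $b$;
- arbitrary time-varying speeds, as in Tyurin (2024).

## 4. Prediction-Free FL Algorithm

### 4.1 Server Algorithm Components

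The server uses the constants $L,\Delta,\sigma_k,G$ of Section 5.

**Deficit.** For a target $\varepsilon>0$ and sample counts $N\in\mathbb N_0^K$, define
$$
g_k=\min\Big\{16,\ p_k\max\Big(16,\frac G{\sqrt\varepsilon}\Big)\Big\},\qquad
\psi_k(b)=\min\Big\{g_k,\frac{p_k^2\sigma_k^2}{\varepsilon b}\Big\},\qquad
\Phi_\varepsilon(N)=\sum_k\psi_k(N_k),
$$
with $\psi_k(0)=g_k$. Each facility is charged either for the bias of omitting it or for the variance of including it. The deficit $\Phi_\varepsilon(N)$ is nonincreasing in $N$ and $\varepsilon$, and $16\le\Phi_\varepsilon(0)\le16K$.

**Aggregation.** Let $S=\{k:\psi_k(N_k)=g_k\}$, and let $\bar h_k$ be the mean of the $N_k$ gradients received from facility $k$. The server uses
$$
\hat h=\frac1{1-p(S)}\sum_{k\notin S}p_k\bar h_k. \tag{2}
$$

**Square-root budgeting.** In the request model, each facility is asked to reduce its share of the deficit by the square root of the total deficit.

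> **Algorithm 1 (FedRoot server).** For $n=1,2,4,\dots$, perform a *run*: set $\varepsilon=L\Delta/n$ and $w=w^{(0)}$, and repeat the following $n$ times.
>
> 1. *Collect.* Set $N=0$. Whenever a job of this collection returns from $k$, add its budget to $N_k$.
>    - Round model: submit budget $E_k$ at $w$ to every facility in every round, until $\Phi_\varepsilon(N)\le8$.
>    - Request model: while $\Phi_\varepsilon(N)>8$, perform a *stage*. Set $\lambda=\sqrt{\Phi_\varepsilon(N)}$ and submit at $w$ the budgets
>    $$b_k=\Big\lceil\frac{\lambda p_k^2\sigma_k^2}{\varepsilon\,\psi_k(N_k)}\Big\rceil .$$
>    Wait until $\Phi_\varepsilon(N)\le2\lambda$, then cancel the outstanding jobs.
> 2. *Update.* Set $w\leftarrow w-\hat h/L$.
>
> At time $T$, output a uniformly random collection point of the last completed run, or $w^{(0)}$ if no run is complete.

### 4.2 Client Algorithm Components

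A client that receives $(w,b)$ returns the sum of $b$ independent stochastic gradients at $w$.

## 5. Theoretical Analysis

We use the three assumptions of Li et al. (2026a). An instance satisfying them, in any dimension, is *admissible*.

**Assumption 5.1 (Smoothness).** $F$ is $L$-smooth, and $F(w^{(0)})-\inf F\le\Delta$.

**Assumption 5.2 (Variance).** Each query at facility $k$ uses a fresh sample and returns an unbiased estimate of $\nabla F_k$ with variance at most $\sigma_k^2$, where $\sigma_k>0$.

**Assumption 5.3 (Dissimilarity).** $\|\nabla F_k(w)-\nabla F(w)\|\le G$ for all $k$ and $w$, where $G\in(0,\infty]$.

### 5.1 Main Convergence Result

Call $[s,t]$ *$\varepsilon$-sufficient* if $\Phi_\varepsilon(B(s,t))\le1$. Let $n(T)$ be the largest $n$ for which there are times $0=t_0\le\dots\le t_n\le T$ with every $[t_{i-1},t_i]$ being $(L\Delta/n)$-sufficient. Set $n(T)=0$ if there is no such $n$. This number is finite because $\Phi_\varepsilon(B(0,T))\ge16$ for small $\varepsilon$. Define
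$$
\varepsilon_T=\frac{L\Delta}{1+n(T)},\qquad
\ell=\begin{cases}2&\text{(round model)},\\ \lceil\log_2\log_2(4K)\rceil&\text{(request model)}.\end{cases}
$$

**Lemma 5.4 (Collection time).** Suppose $[t_0,t_1],\dots,[t_{\ell-1},t_\ell]$ are $\varepsilon$-sufficient. A collection with target $\varepsilon$ that begins by time $t_0$ ends by time $t_\ell$.

**Theorem 5.5 (Convergence of FedRoot).** For every scheduler in either model, every admissible instance and every $T\ge0$,
$$
\mathbb E\|\nabla F(\hat w_T)\|^2\le1032\,\ell\,\varepsilon_T .
$$

For random queues independent of the gradient noise, this holds conditionally on the trace.

**Corollary 5.6 (Explicit rate).** In the round model, let $\tau\in\mathbb N_0$. Suppose $q_k^{(r)}<\tau+1$ for all $r$ and all facilities outside a set of weight $\pi\le1/32$. Put $\bar\sigma^2=\sum_kp_k^2\sigma_k^2/E_k$. After $R$ rounds,
$$
\mathbb E\|\nabla F(\hat w_R)\|^2=O\Big(\frac{L\Delta(\tau+1)}R+\sqrt{\frac{L\Delta\bar\sigma^2}R}+G^2\pi^2\Big).
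$$
The last term is absent when $\pi=0$. The algorithm knows neither $\tau$ nor $\pi$.

**Remark (Comparison with FedQueue).** Staleness at most $\tau$ implies the hypothesis with $\pi=0$. For equal weights, variances and budgets, the leading term is $\sqrt{L\Delta\sigma^2/(KER)}$. For every $\eta$, expression (1) is at least of order $\sqrt{\Delta(L^2\tau^2+G^2+\sigma^2)E_{\max}/(E_{\min}R)}$.

### 5.2 Optimality

For a given scheduler, let $\varepsilon_T^\star$ be the infimum, over clairvoyant protocols, of the supremum of $\mathbb E\|\nabla F(\hat w_T)\|^2$ over admissible instances. Put $G_*=(1-\max_kp_k)G$. Below, $c,C,K_0$ are positive absolute constants.

**Theorem 5.7 (Clairvoyant optimum).** For every scheduler and every $T$,
$$
c\min\{\varepsilon_T/\kappa,\ G_*^2\}\le\varepsilon_T^\star\le C\varepsilon_T .
$$
Hence, whenever $\varepsilon_T\le G_*^2$, the error of FedRoot is $O(\kappa\ell\,\varepsilon_T^\star)$.

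**Theorem 5.8 (The factor $\log\log K$ is necessary).** Let $K\ge K_0$, $p_k=1/K$ and $\sigma_k=\sigma$, and fix any $L,\Delta,\sigma,G>0$. There are arbitrarily large $T$ with the following property. For every online protocol, there are a request-model scheduler with $\kappa=1$ and $\varepsilon_T\le G_*^2$, and an admissible instance, such that
$$
\mathbb E\|\nabla F(\hat w_T)\|^2\ge c\,(\log\log K)\,\varepsilon_T^\star .
$$

Thus no forecaster based on the observed history improves the worst-case ratio of FedRoot by more than a constant.

The last result explains why we changed the aggregation rule.

**Proposition 5.9.** Bound (1) does not hold for FedQueue with constants independent of $\eta$ and $R$. It fails already for two quadratics, exact gradients and $\tau_{\max}=1$.

The proofs are in Appendices A–E.

## 6. Conclusion and Limitations

Queue forecasts are worth a constant factor in the round model, and a factor $\Theta(\log\log K)$ in the request model with $\kappa=1$. For up to 64 facilities, FedRoot needs at most three stages per update.

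The convergence guarantee covers every scheduler in both models, but the optimality statements have narrower scope. They require $\varepsilon_T\le G_*^2$ and take the worst instance for each trace. They weaken when $\kappa$ is large, as it can be under backfilling or walltime caps in the request model. They also assume $L$-smoothness only of $F$, so stronger local assumptions may permit better rates. FedRoot needs the problem constants and discards some late work. We have not optimized numerical constants or run experiments.

## A. Proof of Lemma 5.4

**Round model.** A sufficient interval has nonzero capacity, so its length is at least one. Unless the collection has already ended, it submits every job counted in $B(t_0,t_1)$. Each such job returns by $\lfloor t_1\rfloor+1\le t_2$. At that time $N\ge B(t_0,t_1)$, so $\Phi_\varepsilon(N)\le1$.

**Request model.** We show that a stage begun by $t_{i-1}$ ends by $t_i$. Let $N$ be the counts at its start, so that $\lambda^2=\Phi_\varepsilon(N)>8$. By construction, $b_k$ is the least integer $b\ge0$ with $\psi_k(b)\le\psi_k(N_k)/\lambda$.

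Suppose the stage has not ended before $t_i$. Let $P$ be the set of facilities whose jobs have not returned by $t_i$. For $k\in P$, monotonicity of $a_k$ gives $B_k(t_{i-1},t_i)<b_k$. Hence $\psi_k(N_k)<\lambda\psi_k(B_k(t_{i-1},t_i))$. The deficit at time $t_i$ is therefore at most
$$
\sum_{k\in P}\psi_k(N_k)+\sum_{k\notin P}\frac{\psi_k(N_k)}\lambda
\le\lambda\,\Phi_\varepsilon(B(t_{i-1},t_i))+\lambda\le2\lambda ,
$$
and the stage ends. By induction, stage $i$, if it is needed, ends by $t_i$.

Each stage replaces $\Phi_\varepsilon/4$ by at most its square root. After $\ell$ stages, $\Phi_\varepsilon/4\le(4K)^{2^{-\ell}}\le2$, so the collection has ended. ∎

## B. Proofs of Theorem 5.5 and Corollary 5.6

### B.1 Error of One Run

**Lemma B.1.** Consider $n$ updates with $\varepsilon=L\Delta/n$. Suppose their count vectors depend only on the scheduler and satisfy $\Phi_\varepsilon(N)\le8$. Then
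$$
\frac1n\sum_{i=0}^{n-1}\mathbb E\|\nabla F(w^{(i)})\|^2\le\frac{258L\Delta}n .
$$

*Proof.* Fix an update. Put $x=\sum_{k\in S}g_k$ and $y=\sum_{k\notin S}\psi_k(N_k)$, so that $x+y\le8$. For $k\in S$ we have $g_k<16$, and thus $g_k=p_k\max(16,G/\sqrt\varepsilon)$. It follows that $p(S)\le1/2$ and $Gp(S)\le x\sqrt\varepsilon$. If $G=\infty$, then $S$ is empty.

Since $\sum_kp_k(\nabla F_k-\nabla F)=0$, the bias of (2) is
$$
-\frac1{1-p(S)}\sum_{k\in S}p_k(\nabla F_k-\nabla F).
$$
Its norm is at most $2x\sqrt\varepsilon$. The variance is at most $4\sum_{k\notin S}p_k^2\sigma_k^2/N_k=4y\varepsilon$. The mean squared error is therefore at most $(4x^2+4y)\varepsilon\le256\varepsilon$.

Smoothness gives
$$
F(w-\hat h/L)\le F(w)-\frac{\|\nabla F(w)\|^2}{2L}+\frac{\|\hat h-\nabla F(w)\|^2}{2L}.
$$
Taking expectations and summing bounds the average by $2L\Delta/n+256\varepsilon$. ∎

### B.2 Final Convergence Rate

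The timing of FedRoot does not depend on gradient values, so Lemma B.1 applies to each completed run. Also, $\|\nabla F(w^{(0)})\|^2\le2L\Delta$. If $n(T)<2\ell$, the error is thus at most $258L\Delta\le516\ell\varepsilon_T$.

Otherwise, let $n$ be the largest power of two with $2n\ell\le n(T)$. The runs of lengths $1,2,4,\dots,n$ contain $2n-1$ collections, each with target at least $L\Delta/n(T)$. By Lemma 5.4, they end by $t_{(2n-1)\ell}\le T$. Maximality gives $4n\ell\ge1+n(T)$. The error is therefore at most $258L\Delta/n\le1032\ell\varepsilon_T$. ∎

### B.3 Explicit Rate

Let $\varepsilon=\varepsilon_R$. If $\varepsilon<4G^2\pi^2$, we are done. Otherwise, the exceptional facilities contribute at most $1/2$ to any deficit.

Consider an interval with integer endpoints and length $\tau+\lceil2\bar\sigma^2/\varepsilon\rceil$. Every other facility has capacity at least $2E_k\bar\sigma^2/\varepsilon$ there, so the interval is $\varepsilon$-sufficient. By the definition of $n(R)$, we cannot fit $1+n(R)=L\Delta/\varepsilon$ such intervals into $[0,R]$. Hence
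$$
\frac{L\Delta}\varepsilon\Big(\tau+1+\frac{2\bar\sigma^2}\varepsilon\Big)>R .
$$
This gives $\varepsilon\le\max\{2L\Delta(\tau+1)/R,\ 2\sqrt{L\Delta\bar\sigma^2/R}\}$. Apply Theorem 5.5. ∎

## C. Proof of Theorem 5.7

For the upper bound, use FedRoot in the round model. In the request model, perform one run of length $n(T)$, requesting $B_k(t_{i-1},t_i)$ at time $t_{i-1}$ whenever it is positive. Then apply Lemma B.1. If $n(T)=0$, output $w^{(0)}$.

For the lower bound, translate so that $w^{(0)}=0$. Sections C.1 and C.2 also serve Theorem 5.8.

### C.1 A Chain of Hidden Directions

Let $\theta=10^{-4}$, and fix smooth functions $\chi,\omega:\mathbb R\to[0,1]$ such that:

- $\chi$ is nondecreasing, equals $0$ on $(-\infty,2\theta]$, and equals $1$ on $[3\theta,\infty)$;
- $\omega(0)=1$, and $\omega=0$ on $[\theta^2,\infty)$.

Let $\rho(y)=y/\sqrt{1+\|y\|^2}$. Given *links* $u_1,\dots,u_M\in\mathbb R^d$ and a point $x=(x_1,\dots,x_M)\in(\mathbb R^d)^M$, put
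$$
z_j=\langle u_j,\rho(x_j)\rangle,\qquad \chi_0=1,\quad\chi_j=\chi(z_j),\qquad
\Theta_j=\omega\Big(\sum_{i\ge j}(z_i-\theta)_+^2\Big).
$$
For $Y\in(\mathbb R^d)^M$, define
$$
f(x)=\tfrac12\|x\|^2-\sum_{j=1}^M\chi_{j-1}(2+z_j),\qquad
f(x;Y)=f(x)-\sum_{j=1}^M\chi_{j-1}\Theta_j\langle Y_j-u_j,\rho(x_j)\rangle .
$$
Let $f^{[l]}(x;Y)$ be obtained from $f(x;Y)$ by replacing $z_l,\dots,z_M$ with zero inside every $\chi_j$ and $\Theta_j$.

**Lemma C.1.** There are absolute constants $L_0,C_*\ge1$ such that (a)–(c) hold whenever all $\|u_j\|\in[1/2,2]$. Part (d) holds for all links.

- (a) $f$ is $L_0$-smooth, and $f(0)-\inf f\le4M$.
- (b) If $z_M<3\theta$, then $\|\nabla f(x)\|\ge1/400$.
- (c) $\|\nabla f(x;Y)-\nabla f(x)\|\le C_*\|Y_j-u_j\|$ for an index $j=j(x)$ that does not depend on $Y$.
- (d) $f^{[l]}$ depends only on $u_1,\dots,u_{l-1}$ and $Y_1,\dots,Y_l$. If $z_j\le\theta$ for all $j\ge l$, then $\nabla f^{[l]}(x;Y)=\nabla f(x;Y)$.

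*Proof.* (a) The first two derivatives of $\rho$ have operator norms bounded independently of $d$. The Hessian of $f$ is thus block tridiagonal with uniformly bounded blocks. Also, $f(0)=-2$ and $f\ge-4M$.

(b) Let $j$ be the first index with $z_j<3\theta$. Write $y=x_j$, $u=u_j$ and $r=\sqrt{1+\|y\|^2}$. The Jacobian $D\rho(y)=(I-\rho\rho^\top)/r$ has eigenvalue $r^{-3}$ along $y$ and $r^{-1}$ on $y^\perp$. Since $\chi_{j-1}=1$,
$$
\nabla_jf=y-\alpha D\rho(y)u,\qquad \alpha=1+\chi'(z_j)(2+z_{j+1})\ge1,
$$
with $\alpha=1$ when $j=M$. There are three cases.

- If $\|y\|<3$, then $-\langle\nabla_jf,u\rangle\ge\|u\|^2/r^3-rz_j\ge1/128-10\theta$. Dividing by $\|u\|\le2$ gives the claim.
- If $\|y\|\ge3$ and $\alpha\le r$, then $\|\nabla_jf\|\ge3-2=1$.
- If $\|y\|\ge3$ and $\alpha>r$, then $\chi'(z_j)>0$, so $0<z_j<3\theta$. As $\|\rho(y)\|\ge0.9$, the component of $u$ along $y$ has length at most $4\theta$. Its component $u_\perp$ orthogonal to $y$ thus has length at least $1/4$. Hence $\|\nabla_jf\|\ge(\alpha/r)\|u_\perp\|\ge1/4$.

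(c) The factor $\chi_{j-1}\Theta_j$ and its gradient vanish unless two conditions hold. First, $j=1$ or $z_{j-1}>2\theta$. Second, $z_i<2\theta$ for all $i\ge j$. At most one $j$ satisfies both.

The vectors $\nabla z_i$ lie in different blocks and have norm at most two. Therefore $\|\nabla\Theta_j\|\le4\theta\|\omega'\|_\infty$ and $\|\nabla\chi_{j-1}\|\le2\|\chi'\|_\infty$, where $\|\omega'\|_\infty$ is taken over $[0,\theta^2]$. The product rule gives the claim.

(d) In $f^{[l]}$, the terms with $j>l$ vanish. The two terms with $j=l$ combine into $-\chi_{l-1}(2+\langle Y_l,\rho(x_l)\rangle)$. For the second assertion, note that $\chi(z)$, $(z-\theta)_+^2$ and their first derivatives vanish for $z\le\theta$. ∎

### C.2 Reduction to Sequential Estimation

A *design* is a centered Gaussian vector $U\in\mathbb R^K$ for which $\bar U=\sum_kp_kU_k$ has variance one. Its *spread* is $\max_k(\mathbb E(U_k-\bar U)^2)^{1/2}$.

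Fix $\mu>0$ and put $s_k=\sigma_k/(C_*\mu)$. Suppose each $U_k$ is observed $N_k$ times with independent $\mathcal N(0,s_k^2)$ errors. Let $\mathcal I(N)$ be the variance of the conditional mean of $\bar U$ given these observations. It is nondecreasing in $N$, and $\mathcal I(0)=0$. Call $N$ *informative* if $\mathcal I(N)>\theta^2/16$.

Designs $U^1,\dots,U^n$ divide an execution into *epochs*. Epoch 1 begins at time zero, and a job belongs to the epoch in which it is submitted. Epoch $i$ ends at the first return after which the total budgets of its returned jobs, counted by facility, are informative for $U^i$. The next epoch then begins.

**Lemma C.2.** There is an absolute constant $c_0\in(0,1]$ with the following property. Suppose
$$
\mu^2\le c_0L\Delta/n,\qquad \mu\le c_0G_*,\qquad \mu\cdot\operatorname{spread}(U^i)\le c_0G\quad\text{for all }i. \tag{3}
$$
Fix a protocol and a random scheduler with finitely many possible values, each having $\kappa<\infty$. Let $\mathcal S$ be a set of these values. Assume that, for every fixed family of gradient oracles,
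$$
\mathbb P(\text{the scheduler is in }\mathcal S\text{ and epoch }n\text{ has not ended by }T)\ge1/2 .
$$
Then some scheduler in $\mathcal S$ and some admissible instance give $\mathbb E\|\nabla F(\hat w_T)\|^2\ge c_0\mu^2$.

*Proof.* All $o(1)$ terms refer to $d\to\infty$ and are uniform over protocols.

**Step 1: the instance.** Assign the facilities one at a time to the lighter of two groups. This gives a set $A$ with $p(A),p(A^c)\ge(1-\max_kp_k)/2$.

Let $M=3n$. For a standard Gaussian $\zeta$, give links $3i-2$, $3i-1$ and $3i$ the designs
$$
U^i,\qquad \big(\zeta\,\mathbf 1\{k\notin A\}/p(A^c)\big)_k,\qquad \big(\zeta\,\mathbf 1\{k\in A\}/p(A)\big)_k ,
$$
respectively. By (3), all spreads are at most $2c_0G/\mu$.

For each link $j$, independently of the other links and of the scheduler, draw a $d\times K$ matrix whose rows are independent copies of its design divided by $\sqrt d$. Call the columns $u_{k,j}$, and set $u_j=\sum_kp_ku_{k,j}$. Then $u_j\sim\mathcal N(0,I/d)$.

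A sample at facility $k$ is $Y=(u_{k,j}+s_k\xi_j)_j$, with independent $\xi_j\sim\mathcal N(0,I/d)$. Its loss at $w$ is $(L_0\mu^2/L)f(x;Y)$, where $x=Lw/(L_0\mu)$. Since $f(x;Y)$ is affine in $Y$, we have $\nabla F(w)=\mu\nabla f(x)$.

By the law of large numbers, with probability $1-o(1)$ all $\|u_j\|\in[1/2,2]$ and all $\|u_{k,j}-u_j\|\le4c_0G/\mu$. Lemma C.1 then gives smoothness $L$, gap at most $12L_0c_0\Delta$, variances at most $\sigma_k^2$, and dissimilarity at most $4C_*c_0G$. The instance is admissible if $c_0$ is small enough.

**Step 2: a modified execution.** Call a job of epoch $i$ *early* if it returns during that epoch without ending it, and *late* otherwise. Its *level* is

- $3i-2$ if it is early;
- $3i-1$ if it is late and its facility is in $A$;
- $3i$ if it is late and its facility is in $A^c$.

A job's answers have no effect before it returns. We may therefore execute its queries at its return, when its level is known. The early jobs of each epoch at each facility take their noise, in order, from one independent list. Each late job has its own independent noise. This does not change the law of the execution.

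In the *modified execution*, queries of level $l$ are answered using $f^{[l]}$. Stop both executions at time $T$, or just before the return that ends epoch $n$, whichever comes first.

We claim that, with probability $1-o(1)$, the modified execution has the following property:

> ($*$) For every $j$, each query of level at most $j$ has $z_j\le\theta$. The output, if it is reached, has $z_M\le\theta$.

**Step 3: proof of the claim.** Fix $j$, and let $i=\lceil j/3\rceil$. Pause the modified execution just before epoch $i$ ends, or at $T$ if that comes first. Every job executed so far has level at most $3i-2$. Every job of level at most $j$ has already been submitted. Outstanding jobs will be late if they return by $T$, so their levels are determined.

Form a list containing:

- the queries executed so far;
- the queries that outstanding jobs of level at most $j$, due by time $T$, would make if not cancelled;
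- the output, if it has been reached.

This list contains every query of level at most $j$. Its length is at most $Q+1$, where the integer $Q$ bounds $\kappa\sum_kB_k(0,T)$ over the possible schedulers.

Suppose $j\in\{3i-1,3i\}$. Jobs of level $j$ run at facilities with $u_{k,j}=0$. By Lemma C.1(d), the list is independent of $u_j$. Conditionally on the list, each value of $z_j$ is a centered Gaussian with variance at most $1/d$. Chebyshev's inequality and a union bound give failure probability at most $(Q+1)/(\theta^2d)$.

Now suppose $j=3i-2$. The list depends on link $j$ only through the values $Y_j$ used by early jobs of epoch $i$. Fix an uninformative $N\in\{0,\dots,Q\}^K$. Replace the list by the empty list if those jobs would use more than $N_k$ samples at some facility $k$.

The resulting list is a function of the first $N_k$ values $Y_j$ at each facility and of randomness independent of these values and $u_j$. Write $u_j=\hat u+e$, where $\hat u$ is the conditional mean given these values. Gaussian conditioning gives
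$$
\hat u\sim\mathcal N\big(0,\mathcal I(N)I/d\big),\qquad e\sim\mathcal N\big(0,(1-\mathcal I(N))I/d\big),
$$
and $e$ is independent of the list. Since $\mathcal I(N)\le\theta^2/16$, we have $\|\hat u\|\le\theta/2$ with probability $1-o(1)$. With probability $1-o(1)$, also $\langle e,\rho(x_j)\rangle\le\theta/2$ at all listed points. Together these give $z_j\le\theta$.

The total budgets of the early jobs are always uninformative. The original list is therefore one of these at most $(Q+1)^K$ lists. A union bound over $N$ and $j$ proves the claim.

**Step 4: conclusion.** Under ($*$), Lemma C.1(d) and induction over the queries show that the true and modified executions coincide. For large $d$, with probability at least $1/4$, the instance is admissible, the scheduler is in $\mathcal S$, and the output has $z_M\le\theta$. On this event, Lemma C.1(b) gives $\|\nabla F(\hat w_T)\|\ge\mu/400$.

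By averaging, some admissible instance and some scheduler in $\mathcal S$ have error at least $\mu^2/640000$. Decrease $c_0$ if necessary. ∎

### C.3 Choosing the Designs

Assume $\kappa<\infty$, since otherwise there is nothing to prove. Put $n=1+n(T)$ and $\varepsilon=\varepsilon_T$. Let $t_0=0$ and
$$
t_i=\min\big(\{T+1\}\cup\{t\ge t_{i-1}:[t_{i-1},t]\text{ is }\varepsilon\text{-sufficient}\}\big).
$$
The minimum exists by right-continuity. The definition of $n(T)$ gives $t_n>T$.

Let $B^i=\lim_{t\uparrow t_i}B(t_{i-1},t)$, with $B^i=0$ if $t_i=t_{i-1}$. Capacities are bounded integers, so the limit is attained and $\Phi_\varepsilon(B^i)>1$. For a standard Gaussian $\zeta$, take
$$
U^i_k=\alpha_k\zeta,\qquad \alpha_k=\frac{\psi_k(B_k^i)}{p_k\Phi_\varepsilon(B^i)},\qquad \mu^2=c_1\min\{\varepsilon/\kappa,G_*^2\}.
$$
Then $\sum_kp_k\alpha_k=1$ and $|\alpha_k-1|\le\max(16,G/\sqrt\varepsilon)$. Thus (3) holds for a small absolute constant $c_1$.

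For $N\le\kappa B^i$, Gaussian conditioning and the inequality $B^i_k\psi_k(B^i_k)\le p_k^2\sigma_k^2/\varepsilon$ give
$$
\mathcal I(N)\le\sum_k\frac{N_k\alpha_k^2}{s_k^2}
\le\frac{\kappa C_*^2\mu^2}{\varepsilon\,\Phi_\varepsilon(B^i)}\le C_*^2c_1\le\frac{\theta^2}{16},
$$
again for small $c_1$. So an epoch $i$ that begins at or after $t_{i-1}$ cannot end before $t_i$. By induction, epoch $n$ has not ended by $T$. Apply Lemma C.2 to the given, deterministic scheduler. ∎

## D. Proof of Theorem 5.8

### D.1 The Random Scheduler

Set
$$
m=\lfloor\tfrac14\log_2\log_2K\rfloor,\qquad J=4^m,\qquad\beta=2^m,\qquad Z=\sum_{j=1}^J\beta^j .
$$
For large $K_0$, we have $m\ge8$, $8/\sqrt K\le1/m$ and $Z\le2\cdot2^{8^m}\le2\sqrt K$.

Let $T=mW$ for a large integer $W$, and put $\varepsilon=L\Delta/T$. Let $D$ be the least integer with
$$
H:=DZ/J\ge2\sigma^2/(K\varepsilon).
$$
As $W$ grows, $D\to\infty$, and eventually $H\le4\sigma^2/(K\varepsilon)$.

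Divide $[0,T]$ into $W$ windows, each consisting of $m$ unit slots. Independently for each facility and window, draw a rate $v_k$ with
$$
\mathbb P(v_k=D\beta^j)=\beta^j/Z,\qquad j=1,\dots,J.
$$
After time $T$, all rates are one. A job earns credit $v_k$ for each complete slot after its submission. It returns at the first integer time at which its credit reaches its budget.

This scheduler is monotone. Its capacity on an interval is the total credit of the slots inside that interval, so $\kappa=1$.

We have $\mathbb E[1/v_k]=1/H$ and $\mathbb E[1/v_k^2]\le1/(D^2Z)\le2\sqrt K/H^2$. Call a window *regular* if
$$
\frac1{2H}\le\frac1K\sum_k\frac1{v_k}\le\frac3{2H}.
$$
By Chebyshev's inequality, a window is irregular with probability at most $8/\sqrt K\le1/m$.

Let $\mathcal S$ be the set of schedulers for which at least half the windows are regular. Markov's inequality gives $\mathbb P(\mathcal S)\ge1-2/m\ge3/4$. Each slot of a regular window has deficit $\Phi_\varepsilon(v)\le3\sigma^2/(2K\varepsilon H)<1$. Hence, on $\mathcal S$,
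$$
n(T)\ge T/2\qquad\text{and}\qquad\varepsilon_T\le2\varepsilon. \tag{4}
$$
In particular, $\varepsilon_T\le G_*^2$ for large $W$.

### D.2 An Online Protocol Misses Most Scales

Fix an online protocol, any gradient oracles, and a window. Let $N_k$ be the total budget of jobs submitted to $k$ and returned within that window. Then $N_k\le mv_k$. Call $k$ *matched* if $N_k>mv_k/\beta$.

Condition on the protocol's randomness, the gradient noise, and all rates except this window's $v_k$. Through the end of the window, $v_k$ affects the execution only through $m$ bits: whether facility $k$ returns a job at each of the $m$ integer times. So $N_k$ takes at most $2^m$ values as $v_k$ varies.

The intervals $(mD\beta^{j-1},mD\beta^j]$ are disjoint. Thus at most $2^m$ of the $J$ possible rates make $k$ matched. Each rate contributes exactly $1/(DZ)$ to $\mathbb E[1/v_k]$, and therefore
$$
\mathbb E\Big[\frac1K\sum_{k\text{ matched}}\frac1{v_k}\Big]\le\frac{2^m}{DZ}=\frac{2^{-m}}H .
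$$
By Markov's inequality, the quantity inside the expectation exceeds $1/(4H)$ with probability at most $4\cdot2^{-m}\le1/m$.

An unmatched facility has $D+N_k\le2mv_k/\beta$. Combining this with regularity shows that, with probability at least $1-2/m$,
$$
\frac1K\sum_k\frac1{D+N_k}\ge\frac\beta{2m}\Big(\frac1{2H}-\frac1{4H}\Big)=\frac\beta{8mH}. \tag{5}
$$

### D.3 A Design Independent of the Scheduler

The design must not depend on the rates, since gradients could then reveal them. We hide the signal under masks that cancel across facilities.

Put $n=12W$, $\mu^2=c_0L\Delta/n=c_0m\varepsilon/12$ and $s=\sigma/(C_*\mu)$. In every epoch, use
$$
U_k=\zeta+V_k-\frac1K\sum_{k'}V_{k'},
$$
where $\zeta\sim\mathcal N(0,1)$ and $V_k\sim\mathcal N(0,s^2/D)$ are independent. Then $\bar U=\zeta$ and $\mu\cdot\operatorname{spread}(U)\le\sigma/(C_*\sqrt D)$. So (3) holds for large $W$.

Suppose $\mathcal I(N)>0$. The conditional mean of $\zeta$ is linear in the sample means of the facilities. Both its variance and its covariance with $\zeta$ equal $\mathcal I(N)$. Dividing it by $\mathcal I(N)$ gives coefficients $y_k$ with $\sum_ky_k=1$, and with $y_k=0$ when $N_k=0$. Computing the variance of this normalized estimator gives
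$$
\frac1{\mathcal I(N)}=1+\frac{s^2}D\sum_k\Big(y_k-\frac1K\Big)^2+s^2\sum_{k:N_k>0}\frac{y_k^2}{N_k}
\ \ge\ \frac{s^2}{K^2}\sum_k\frac1{D+N_k}.
$$
The inequality is Cauchy–Schwarz, applied for each $k$. Under (5), it follows that
$$
\mathcal I(N)\le\frac{8mHK}{\beta s^2}\le\frac{32mC_*^2\mu^2}{\beta\varepsilon}\le3C_*^2m^22^{-m}\le\frac{\theta^2}{16},
$$
provided that $K_0$ is large enough.

### D.4 Counting Epochs

At most one epoch ends at each integer time, so at most $m$ end in a window. If two end in one window, the later of them was completed by jobs submitted and returned within that window. This is impossible when (5) holds, because $N$ is then uninformative.

The expected number of epochs ending in a window is therefore at most $1+m\cdot(2/m)=3$. By Markov's inequality, epoch $n=12W$ ends by time $T$ with probability at most $1/4$.

Since $\mathbb P(\mathcal S)\ge3/4$, Lemma C.2 applies. Together with (4), it gives a scheduler in $\mathcal S$ and an admissible instance with
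$$
\mathbb E\|\nabla F(\hat w_T)\|^2\ge\frac{c_0^2m\varepsilon}{12}\ge\frac{c_0^2m}{24}\,\varepsilon_T .
$$
Theorem 5.7 gives $\varepsilon_T\ge\varepsilon_T^\star/C$, and $m=\Theta(\log\log K)$. ∎

## E. Proof of Proposition 5.9

Take $p_1=p_2=1/2$, $F_1(w)=w^2/2-Gw$, $F_2(w)=w^2/2+Gw$ and $w^{(0)}=0$, with $0<G<\infty$. Then $F(w)=w^2/2$, $L=1$, and the initial gap is zero.

Run Algorithm 1 of Li et al. (2026a) with round length $1$, safety buffer $0.1$, throughputs $2$, EWMA rate $1/2$ and initial forecasts zero. Facility 1 never waits. Facility 2 waits $0.6$ in odd rounds and does not wait in even rounds.

By induction, the forecasts at the start of each round lie in $[0,0.2]$. Indeed, such forecasts give budgets $\lfloor2(0.9-\hat q_k)\rfloor=1$ and running times $1/2$. Facility 2 therefore reports nothing in odd rounds. In each even round $r\ge2$, it reports the delays $0.6$ and $0$, in that order. These reports map its forecast $\hat q$ to $\hat q/4+0.15\le0.2$. The staleness is at most one.

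Let $\phi\in(0,1]$ be the weight given to staleness one. The iteration is $w^{(r+1)}=w^{(r)}-\eta(\bar w_r-b_r)$, where
$$
(\bar w_r,b_r)=\begin{cases}(w^{(r)},\,G)&r\text{ odd},\\[3pt] \Big(\dfrac{2w^{(r)}+\phi w^{(r-1)}}{2+\phi},\ -\dfrac{\phi G}{2+\phi}\Big)&r\ge2\text{ even},\end{cases}
$$
and $(\bar w_0,b_0)=(0,0)$. The averages of $b_r$ tend to $G/(2+\phi)\ge G/3$.

Suppose (1) holds. Then $R^{-1}\sum_{r<R}(w^{(r)})^2\le C_1\eta(1+G^2)$ for all $R$, so $w^{(R)}=O(\sqrt R)$. Summing the iteration for fixed $\eta$ shows that the averages of $\bar w_r$ also tend to $G/(2+\phi)$. On the other hand,
$$
\Big|\frac1R\sum_{r<R}\bar w_r\Big|\le\frac2R\sum_{r<R}|w^{(r)}|\le2\sqrt{C_1\eta(1+G^2)} .
$$
Hence $C_1\eta(1+G^2)\ge G^2/36$, which is false for small $\eta$. ∎
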